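\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}
\newtheorem{definition}{Definition}

\newcommand{\bits}{\{0,1\}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gen}{\mathsf{KeyGen}}
\newcommand{\LGen}{\mathsf{LossyGen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Seal}{\mathsf{Seal}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Blind}{\mathsf{Blind}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\pBQP}{\mathsf{PromiseBQP}}
\newcommand{\pBPP}{\mathsf{PromiseBPP}}
\newcommand{\pPpoly}{\mathsf{PromiseP/poly}}

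\title{On the Assumptions Needed for a Quantum Advantage\\ in Learning Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sweke, Seifert, Hangleiter and Eisert showed, under the decisional Diffie-Hellman assumption, that there is a class of classically generated distributions for which a quantum learner finds an exact classical generator from one sample, while no efficient classical learner finds an approximate one. We determine what such a separation requires. Given any public-key encryption scheme, it exists if and only if $\pBQP\neq\pBPP$. Given any one-way function, it exists against non-uniform learners if and only if $\pBQP\not\subseteq\pPpoly$. With no assumption at all, it exists against non-uniform learners if and only if deciding $\pBQP$ and learning arbitrary generators are both classically hard on a common infinite set of input lengths. We also show that, given lossy encryption, every quantum advantage for an $\mathsf{NP}$ search problem gives a separation in which the quantum learner is approximate. Throughout, the targets, samples and hypotheses are classical, and the classical learner may output any generator.
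\end{abstract}

\section{Introduction}

In the model of Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie \cite{KMRRSS}, a learner receives samples from an unknown distribution and has to return a circuit that generates almost the same distribution. This is the Probably Approximately Correct (PAC) formulation of generative modelling. A particularly direct comparison of quantum and classical learners is obtained by keeping everything else classical: the target has a small classical generator, the samples are bit strings, and the hypothesis is a classical circuit. Any advantage must then lie in finding the generator.

Answering a question of Coyle et al.\ \cite{Coyle}, Sweke, Seifert, Hangleiter and Eisert (SSHE) \cite[Theorem 2]{SSHE} proved a separation in this setting under the decisional Diffie-Hellman (DDH) assumption. Their targets are graphs of a pseudorandom function, and their quantum learner recovers its key from one sample by computing discrete logarithms. The same algebraic structure thus supplies both the classical hardness and the quantum algorithm. This is also true of the later separation for density modelling \cite{PSES}, and of the separations for Boolean functions in Refs.~\cite{SG,LAT}. SSHE asked whether one can do without such primitives \cite[Section 5]{SSHE}.

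Separations from more general assumptions have since been obtained in other settings. In supervised learning, the classical hardness of $\mathsf{BQP}$ gives separations when the hypotheses are evaluated on a quantum computer \cite{GD,YIM}, and P\'erez-Guijarro \cite{PG} has given necessary and sufficient conditions for this case. In generative modelling, Huang et al.\ \cite{Huang} consider targets that are themselves hard to generate classically. The work closest to ours in its aims is that of Kurkin, Molteni and Dunjko \cite{KMD}, which builds on Ref.~\cite{MMD}. Their separations concern quantum distribution classes, and rest either on hardness of generation or on requiring the classical learner to be proper. Unconditional separations are known when classical hypotheses have constant depth \cite{PJSE}, and for learning functions from quantum examples with a superpolynomially small correlation \cite{Oliveira}. In the setting of SSHE, we are not aware of any earlier separation from a generic quantum advantage.

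We show that no algebraic structure is needed. Call a separation an \emph{identification separation} if, as in Ref.~\cite{SSHE}, the quantum learner recovers a fixed exact generator of the target from one sample. Our results are as follows.
\begin{enumerate}
\item If public-key encryption exists, then an identification separation exists if and only if $\pBQP\neq\pBPP$ (Theorem~\ref{t:main}). In particular, the worst-case assumption $\mathsf{BQP}\neq\mathsf{BPP}$ then suffices.
\item If one-way functions exist, then an identification separation against non-uniform learners exists if and only if $\pBQP\not\subseteq\pPpoly$. Classical learners then fail even to reach total variation distance $1-1/\poly(n)$ (Theorem~\ref{t:owf}).
\item Without any assumption, an identification separation against non-uniform learners exists if and only if deciding $\pBQP$ and learning arbitrary generators need superpolynomial circuits on a common infinite set of lengths. One explicit class exhibits such a separation whenever any class does (Theorem~\ref{t:uncond}).
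\item If lossy encryption exists, as it does under the Learning With Errors (LWE) assumption, then every quantum advantage for an $\mathsf{NP}$ search problem gives a separation with an approximate, one-sample quantum learner (Theorem~\ref{t:search}).
\end{enumerate}

Some points about the scope of these results should be made at once. DDH implies all the conditions in the first three, so they contain the separation of SSHE. Our quantum learners do not attack the cryptography, which may be secure against quantum computers. The ``only if'' directions hold for all pseudodeterministic quantum learners, but we do not prove them for arbitrary ones. Finally, like the class of SSHE, our classes are built for the purpose of the separation.

The main obstacle is that samples act as advice, so a hard problem need not stay hard for a learner. We overcome this in two ways. In the first, each sample holds an instance together with an encryption of its answer. The encryption is arranged so that old ciphertexts are of no help in making fresh ones, and a successful learner must therefore have worked out the answer itself. In the second, each sample carries a description of the target's generator, written bit by bit as yes and no instances of a $\pBQP$-complete problem. We show that this description is useless to classical circuits. Both arguments use known tools from cryptography and complexity theory, which we credit where they appear.

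Section~\ref{s:pac} introduces the model, establishes the necessary conditions and states our question precisely. Section~\ref{s:main} proves Theorem~\ref{t:main}. Section~\ref{s:alt} weakens and then removes the cryptographic assumption, and afterwards treats search problems. Section~\ref{s:conc} lists open questions.

\section{Quantum and Classical Generator Learning}\label{s:pac}

\subsection{PAC Learning of Generators}

Boolean circuits have fan-in two, and each output is a node or a constant. The \emph{size} of a circuit is the larger of its number of nodes, inputs included, and its number of outputs. A \emph{generator} is a circuit $G$, and $[G]$ is its output distribution on a uniformly random input. A \emph{distribution class} is a sequence $\mathcal C=(\mathcal C_n)$ in which the members of $\mathcal C_n$ are distributions on strings of a common length, each with an exact generator of size $\poly(n)$. We write $\tv$ for total variation distance and $\|$ for concatenation. In all constructions $n$ is taken to be sufficiently large.

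A \emph{learner} maps independent samples from a target $D$ to the description of a generator $H$, its hypothesis. Malformed descriptions are read as the constant zero generator.

\begin{definition}[Efficient PAC Learners]
An efficient PAC learner for $\mathcal C$ is an algorithm which, for all $n$, $a$ and $D\in\mathcal C_n$, given $1^n$, $1^a$ and samples from $D$, runs in time $\poly(n,a)$ and achieves $\tv([H],D)\le 1/a$ with probability at least $1-1/a$. It may be classical or quantum. An efficient non-uniform PAC learner is a family of randomized classical circuits of size $\poly(n,a)$ with the same guarantee.
\end{definition}

This is PAC $\mathsf{GEN}$-learning with the $\mathrm{SAMPLE}$ oracle and the TV-distance as in Ref.~\cite{SSHE}, with $\epsilon=\delta=1/a$. For lower bounds we measure the performance of a learner $\A$ by its \emph{overlap}
\[
\ov(\A,D):=1-\E\,\tv([H],D),
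\]
where the expectation is over the samples and the coins of $\A$. A PAC learner has overlap at least $(1-1/a)^2$. For any set $W$ of strings, which may depend on the samples, we have
\begin{equation}\label{e:overlap}
\Pr_{y\leftarrow[H]}[y\in W]\;\ge\;\ov(\A,D)-\Pr_{y\leftarrow D}[y\notin W],
\end{equation}
where both probabilities are also taken over the run of $\A$.

\begin{definition}[Identification and Pseudodeterministic Learning]
A class $\mathcal C$ is \emph{quantum identifiable} if each $D\in\mathcal C_n$ has an exact generator $G_D$ such that one polynomial-time quantum algorithm, given $1^n$ and any single string in the support of $D$, outputs $G_D$ with probability at least $2/3$.

A \emph{pseudodeterministic quantum learner} for $\mathcal C$ runs in time $\poly(n,a)$ and has the following property. For all $n$, $a$ and $D\in\mathcal C_n$ there is a generator $G$ with $\tv([G],D)\le1/a$ which it outputs with probability at least $2/3$.
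\end{definition}

The term pseudodeterministic is borrowed from Ref.~\cite{GG}. Identifiable classes have pseudodeterministic learners, and these become efficient PAC learners by a majority vote over $O(\log a)$ runs. For an identifiable class all runs can use the same sample. The class of SSHE is quantum identifiable.

\subsection{Two Necessary Conditions}

Fix a finite universal gate set containing the NOT and Toffoli gates. Fix also an encoding of quantum circuits in which appending zeros does not change the circuit. Let $\Pi_n^1$ and $\Pi_n^0$ be the sets of $n$-bit descriptions of circuits that accept with probability at least $2/3$ and at most $1/3$, respectively. The promise problem $\Pi$ is $\pBQP$-complete.

Let $\mathcal G_n$ be the set of generators with $n$ outputs and at most $n$ nodes. We identify each $G\in\mathcal G_n$ with a description $(G_1,\dots,G_{n^2})\in\bits^{n^2}$.

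\begin{definition}[Cost of Simulation and Cost of Learning]
Let $Q(n)$ be the least size of a circuit that outputs $b$ on all of $\Pi_n^b$, for both $b\in\bits$. Let $L(n)$ be the least size of a randomized circuit which, for every $G\in\mathcal G_n$, given samples from $[G]$, outputs with probability at least $1-1/n$ a generator $H$ with $\tv([H],[G])\le1/n$.
\end{definition}

The function $Q$ is nondecreasing, and it is polynomially bounded exactly when $\pBQP\subseteq\pPpoly$.

\begin{proposition}[Necessary Conditions]\label{p:nec}
Suppose that $\mathcal C$ has a pseudodeterministic quantum learner.
\begin{enumerate}[label=(\alph*)]
\item If $\pBQP=\pBPP$, then $\mathcal C$ has an efficient classical PAC learner.
\item If $\min\{Q(n),L(n)\}$ is polynomially bounded, then $\mathcal C$ has an efficient non-uniform PAC learner.
\end{enumerate}
\end{proposition}

\begin{proof}
Amplify the quantum learner so that it outputs its distinguished generator with probability at least $1-1/(6a)$. Let $g$ be the description of this generator, padded to a fixed length $\poly(n,a)$. By Markov's inequality, with probability at least $1-1/(2a)$ the list $S$ of samples is such that the learner outputs $g$ on $S$ with probability at least $2/3$. For such $S$, the circuit that runs the learner on $S$ and returns the $i$-th output bit is an instance of $\Pi$ with answer $g_i$. These instances can be computed from $S$ and padded to a common length $N=\poly(n,a)$.

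For (a), decide all of them classically, with total error at most $1/(2a)$.

For (b), enlarge $N$ so that it exceeds both $a$ and the size bound for the generators of $\mathcal C_n$. If $Q(N)\le L(N)$, decide the instances with a circuit of size $Q(N)$. Otherwise, pad the samples with zeros to length $N$. The padded target has a generator in $\mathcal G_N$, so we can run the learner of size $L(N)$ and delete the extra outputs of its hypothesis. In either case the total size is $\poly(n,a)$.
\end{proof}

\begin{question}\label{q:main}
Are the conditions for a separation given by Proposition~\ref{p:nec} also sufficient?
\end{question}

Two features of these conditions keep the argument of SSHE from applying.

\medskip\noindent\textbf{(1) They concern the worst case.} We are given no way to sample hard instances of $\Pi$, still less to sample them together with their answers.

\medskip\noindent\textbf{(2) They concern unrelated problems.} The distributions that are hard to learn classically may be just as hard for quantum learners, and the problem that only quantum computers solve may have nothing to do with learning.

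\section{A Separation from Any Quantum Advantage for Decision Problems}\label{s:main}

In this section we answer Question~\ref{q:main} for uniform learners, assuming public-key encryption.

\subsection{Cryptographic Primitives}

All cryptographic assumptions in this work, DDH included, refer to security against classical circuits of polynomial size, for all sufficiently large security parameters.

\begin{definition}[Public-Key Encryption]
A public-key encryption scheme consists of polynomial-time algorithms $\Gen$, $\Enc$ and $\Dec$, of which the last is deterministic and always outputs a bit. For $(pk,sk)\leftarrow\Gen(1^n)$ we require that
\begin{enumerate}
\item $\Dec_{sk}(\Enc_{pk}(b))=b$ except with negligible probability, for both $b\in\bits$;
\item $(pk,\Enc_{pk}(0))$ and $(pk,\Enc_{pk}(1))$ are computationally indistinguishable.
\end{enumerate}
\end{definition}

We assume that the lengths of keys and ciphertexts depend only on $n$. Strings are encrypted bit by bit, which preserves security by a hybrid argument.

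The next construction uses a tag to select $n$ out of $2n$ keys, an idea of Dolev, Dwork and Naor \cite{DDN}. The message is shared among the selected keys, as in work on multiple encryption and bounded chosen-ciphertext security \cite{DK,CHH}. We need no signatures or consistency proofs, because a good hypothesis has to produce fresh tags anyway.

\begin{definition}[Sealed Distributions]
Draw $2n$ independent key pairs $(pk_{i,c},sk_{i,c})$, for $i\in[n]$ and $c\in\bits$, and collect them in lists $PK$ and $SK$. To compute $\Seal_{PK}(\mu)$ for $\mu\in\bits^\ell$, choose a uniform tag $\tau\in\bits^n$, choose $\mu_1,\dots,\mu_n\in\bits^\ell$ uniformly subject to $\mu_1\oplus\dots\oplus\mu_n=\mu$, and output
\[
\tau\,\|\,\Enc_{pk_{1,\tau_1}}(\mu_1)\,\|\cdots\|\,\Enc_{pk_{n,\tau_n}}(\mu_n).
\]
Set $\Open_{SK}(\tau\|c_1\|\cdots\|c_n):=\bigoplus_i\Dec_{sk_{i,\tau_i}}(c_i)$. For a string $h$ and a distribution $M$ on $\bits^\ell$, let $D_{h,PK,M}$ be the distribution of
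\[
h\,\|\,PK\,\|\,\Seal_{PK}(\mu),\qquad \mu\leftarrow M.
\]
\end{definition}

A generator for $D_{h,PK,M}$ can be written down in polynomial time from $h$, $PK$ and a generator for $M$.

\subsection{Classical Hardness from Public-Key Encryption}

Let $\A$ be a learner that uses $m$ samples. We define a procedure $\Blind_\A(h)$, which depends on $M$ only through the message length $\ell$.
\begin{enumerate}
\item Generate $(PK,SK)$.
\item Run $\A$ on $m$ independent samples $h\|PK\|\Seal_{PK}(0^\ell)$, obtaining a hypothesis $H$.
\item Draw $y\leftarrow[H]$, and output the result of applying $\Open_{SK}$ to the third field of $y$.
\end{enumerate}
The samples in step 2 need not come from any target on which $\A$ is promised to work. Nevertheless, the output passes efficient tests that $M$ passes.

\begin{lemma}[Sealed Samples Do Not Help]\label{l:blind}
For every polynomial $s$ there is a negligible function $\nu$ with the following property. Suppose that the learner $\A$, a generator for $M$, and a test $V:\bits^\ell\to\bits$ are circuits of size at most $s(n)$, and that $|h|\le s(n)$. Then
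\[
\Pr[V(\Blind_\A(h))=1]\;\ge\;\E_{PK}\,\ov(\A,D_{h,PK,M})-\Pr_{\mu\leftarrow M}[V(\mu)=0]-\nu(n).
\]
\end{lemma}

\begin{proof}
Security holds against circuits, so we may fix the worst choice of $(\A,M,V,h)$ for each $n$. For $0\le j\le m$, let experiment $j$ be the variant of $\Blind_\A(h)$ in which the first $j$ samples seal $0^\ell$ and the others seal independent draws from $M$. Let $\tau^*$ be the tag of $y$. Say that the experiment is \emph{won} if $\tau^*$ differs from the tags of all $m$ samples and $V$ accepts the opened message. Let $w_j$ be the probability of winning experiment $j$.

In experiment $0$ the samples come from $D_{h,PK,M}$. A further draw from this distribution repeats a tag with probability at most $m2^{-n}$. On average over the keys, it opens incorrectly with negligible probability. Applying Eq.~\eqref{e:overlap} for each choice of keys and averaging gives
\[
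w_0\ge\E_{PK}\,\ov(\A,D_{h,PK,M})-\Pr_{\mu\leftarrow M}[V(\mu)=0]-\negl(n).
\]
Experiment $m$ is $\Blind_\A(h)$, so $w_m\le\Pr[V(\Blind_\A(h))=1]$. It remains to show that $\max_j|w_{j-1}-w_j|$ is negligible.

Consider the following attack on the encryption scheme, given a challenge key $pk$.
\begin{enumerate}
\item Choose $\tau\in\bits^n$ and $i\in[n]$ uniformly. Set $pk_{i,\tau_i}:=pk$ and generate the other $2n-1$ key pairs.
\item Draw $\mu\leftarrow M$ and uniform shares $\mu_k$ for $k\ne i$, and let $\sigma:=\bigoplus_{k\neq i}\mu_k$. Obtain a challenge ciphertext, which encrypts either $\mu\oplus\sigma$ or $\sigma$.
\item Build sample $j$ with tag $\tau$, using the challenge in position $i$ and encryptions of the $\mu_k$ in the other positions. Build the remaining samples as in experiments $j-1$ and $j$, which agree on them. This needs only public keys.
\item Run $\A$ and draw $y$ from its hypothesis. Unless $i$ is the first position at which $\tau^*$ differs from $\tau$, output $0$. Otherwise $\tau^*_i\neq\tau_i$, so all secret keys needed to open $y$ are known. Output $1$ if the experiment is won, and $0$ if not.
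\end{enumerate}
Condition on any value of $i$. If the challenge encrypts $\mu\oplus\sigma$, then the keys, the samples and $y$ are distributed exactly as in experiment $j-1$. If it encrypts $\sigma$, they are distributed exactly as in experiment $j$. In each case they are therefore independent of $i$. When the experiment is won we have $\tau^*\ne\tau$, so exactly one value of $i$ is the first differing position. The attack thus outputs $1$ with probability $w_{j-1}/n$ in the first case and $w_j/n$ in the second. By security, $|w_{j-1}-w_j|/n$ is negligible for the maximizing $j$.
\end{proof}

\subsection{Quantum Learnability and Classical Hardness for a BQP Based Class}

We apply Lemma~\ref{l:blind} with $M$ concentrated on a single bit $b$, and write $D_{x,PK,b}$ for the resulting distribution. Define
\[
\mathcal B_n:=\{D_{x,PK,b}\;:\;b\in\bits,\ x\in\Pi_n^b,\ PK\text{ a possible list of public keys}\}.
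\]
A sample consists of a quantum circuit, public keys, and a fresh sealing of the circuit's answer. Since $b$ can be hard-wired, every member of $\mathcal B_n$ has a classical generator of polynomial size.

\begin{theorem}[Learning Advantage from Any Decision Advantage]\label{t:main}
Assume that public-key encryption exists. Then $\mathcal B$ is quantum identifiable, and the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\pBQP\ne\pBPP$.
\item For every classical learner $\A$ running in time $\poly(n)$ and every positive polynomial $p$, there are infinitely many $n$ for which some $D\in\mathcal B_n$ has $\ov(\A,D)<1/2+1/p(n)$.
\item Some class has a pseudodeterministic quantum learner and no efficient classical PAC learner.
\end{enumerate}
\end{theorem}

\begin{proof}
The quantum learner reads $x$ and $PK$ from its sample and runs the circuit $x$, obtaining $b$ with probability at least $2/3$. It outputs the circuit that computes $x\|PK\|\Seal_{PK}(b)$ from random coins. Hence $\mathcal B$ is quantum identifiable.

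(i)$\Rightarrow$(ii). Suppose that $\A$ has overlap at least $1/2+1/p(n)$ on all of $\mathcal B_n$, for all large $n$. Let $x\in\Pi_n^b$. Apply Lemma~\ref{l:blind} with $h=x$, with $M$ concentrated on $b$, and with the test $V$ that accepts only $b$. This gives
\begin{equation}\label{e:decide}
\Pr[\Blind_\A(x)=b]\ge\frac12+\frac1{p(n)}-\nu(n),
\end{equation}
where $\nu$ does not depend on $x$. The bit $b$ enters only the analysis, and $\Blind_\A$ is a uniform polynomial-time algorithm. A majority vote over $O(p(n)^2)$ runs decides $\Pi$ for all large $n$, contradicting (i).

(ii)$\Rightarrow$(iii). An efficient classical PAC learner for $\mathcal B$, run with $a=4$, would have overlap at least $9/16$ on every target.

(iii)$\Rightarrow$(i). This is Proposition~\ref{p:nec}(a).
\end{proof}

The constant $1/2$ is optimal for $\mathcal B$, since a learner can guess $b$. Equation~\eqref{e:decide} holds at each length at which $\A$ succeeds. So if every efficient classical algorithm for $\Pi$ fails at all large lengths, then (ii) holds for all large $n$.

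This is the case under DDH, by Shor's algorithm \cite{Shor}. DDH also gives ElGamal encryption, and we recover the separation of SSHE. However, the encryption can equally be based on LWE \cite{Regev}, and $\Pi$ can be replaced by any promise problem in $\pBQP\setminus\pBPP$. The only quantum step of the learner is to solve one instance of that problem. If this can be done with certainty, then the learner succeeds with certainty, as in Ref.~\cite{SSHE}.

\section{On Separations from Alternative Assumptions}\label{s:alt}

We now vary the two assumptions behind Theorem~\ref{t:main}. For non-uniform learners, Section~\ref{ss:owf} replaces encryption by one-way functions, and Section~\ref{ss:uncond} answers Question~\ref{q:main} unconditionally. Section~\ref{ss:search} replaces decision problems by search problems.

\subsection{A Separation from One-Way Functions}\label{ss:owf}

SSHE append public parameters to every sample. We append the entire generator, in a form that a quantum computer can read.

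\begin{definition}[Hints]
A \emph{hint} for $G\in\mathcal G_n$ is a string $z=x_1\|\cdots\|x_{n^2}$ with $x_i\in\Pi_n^{G_i}$ for every $i$. Let $\mathcal K_n$ consist of the distributions of $z\|y$ with $y\leftarrow[G]$, where $G$ ranges over $\mathcal G_n$ and $z$ over the hints for $G$.
\end{definition}

The class $\mathcal K$ is quantum identifiable. The learner decides each $x_i$ with error at most $1/(3n^2)$, which reveals $G$, and outputs the generator $w\mapsto z\|G(w)$.

To show that hints do not help classical learners, we first turn worst-case hardness into indistinguishability. This is the minimax argument of Lipton and Young \cite{LY} and Impagliazzo \cite{Imp}.

\begin{lemma}[Indistinguishable Instances]\label{l:minimax}
There is a constant $c$ such that the following holds for integers $t\ge n$. If $Q(n)>cnt^3$, then there are distributions $X^0$ on $\Pi^0_n$ and $X^1$ on $\Pi^1_n$ which no circuit of size at most $t$ distinguishes with advantage greater than $1/t$.
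\end{lemma}

\begin{proof}
Consider the following finite zero-sum game. The maximizer picks a circuit $C$ of size at most $t$, or the negation of one. The minimizer picks $(x^0,x^1)\in\Pi_n^0\times\Pi_n^1$. The payoff is $C(x^1)-C(x^0)$. If the value is at most $1/t$, take the marginals of an optimal mixed strategy of the minimizer.

Otherwise there is a distribution on circuits such that $\phi(x):=\E\,C(x)$ satisfies $\phi(x^1)-\phi(x^0)>1/t$ for all pairs. Draw $4nt^2$ circuits from it. By Hoeffding's inequality, their average is within $1/(2t)$ of $\phi$ on all of $\bits^n$, except with probability at most $2^{n+1}e^{-2n}<1$. For a good draw, a threshold on this average separates $\Pi^1_n$ from $\Pi^0_n$. So $Q(n)=O(nt^3)$, a contradiction if $c$ is large enough.
\end{proof}

The distributions $X^b$ need not be efficiently samplable, so we replace them by a short list. We say that a function is \emph{superpolynomial on} an infinite set $I\subseteq\mathbb N$ if it exceeds each polynomial at all large $n\in I$. A function that is not polynomially bounded is superpolynomial on some such set.

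\begin{lemma}[Dummy Hints]\label{l:dummy}
Let $Q$ be superpolynomial on $I$, let $\mathcal E_n(G,z)$ be randomized circuits of polynomial size, and let $\eta=1/\poly(n)$. For all large $n\in I$ there is a list $Z_n$ of $\poly(n)$ strings such that, for every $G\in\mathcal G_n$,
\[
\Pr_{z\leftarrow Z_n}[\mathcal E_n(G,z)=1]\;\ge\;\min_{z\text{ a hint for }G}\Pr[\mathcal E_n(G,z)=1]-\eta.
\]
\end{lemma}

\begin{proof}
Choose a polynomial $t$ that exceeds $2n^2/\eta$ and the size of $\mathcal E_n$. For large $n\in I$, Lemma~\ref{l:minimax} provides $X^0$ and $X^1$. Fix $G$. The product $X^{G_1}\times\dots\times X^{G_{n^2}}$ is supported on hints for $G$. Replace its factors by $X^0$ one at a time. Each replacement changes the acceptance probability by at most $1/t$, since otherwise fixing $G$, the coins and the other coordinates would give a distinguisher of size at most $t$. The claimed inequality therefore holds, with loss $\eta/2$, when $z$ is drawn from $(X^0)^{n^2}$. This distribution does not depend on $G$.

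Let $Z_n$ consist of $R$ independent draws from it, where $R$ is the least power of two above $4n^2/\eta^2$. For each $G$, the probability that the average over $Z_n$ falls more than $\eta/2$ below its mean is at most $e^{-R\eta^2/2}\le e^{-2n^2}$. As $|\mathcal G_n|\le2^{n^2}$, some list works for all $G$.
\end{proof}

The next lemma combines this with the observation of Kearns et al.\ \cite{KMRRSS} that a good generator for the graph of a function produces unseen points of the graph.

\begin{lemma}[Learners for $\mathcal K$ Give Distinguishers]\label{l:dist}
Let $Q$ be superpolynomial on $I$, let $\gamma=1/\poly(n)$, and let $n^{\Omega(1)}\le\lambda(n)\le n/2$. Suppose that learners $\A_n$ of polynomial size have overlap at least $\gamma$ on all of $\mathcal K_n$, for $n\in I$. Then for all large $n\in I$ there is a randomized oracle circuit $T_n$ of size $\poly(n)$ which
\begin{enumerate}
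\item accepts every $F:\bits^\lambda\to\bits^\lambda$ of circuit size at most $n$ with probability at least $3\gamma/4$;
\item accepts a uniformly random $F$ with probability at most $2^{-\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a string $z$, define the following test of an oracle $F$. Choose uniform $u_1,\dots,u_m\in\bits^\lambda$ and run $\A_n$ on the samples $z\|u_i\|F(u_i)\|0^{n-2\lambda}$. Draw a string from the hypothesis, and let $u$ and $u'$ be its second and third fields. Accept if $u\notin\{u_1,\dots,u_m\}$ and $F(u)=u'$. For every $z$, a random function passes with probability at most $2^{-\lambda}$.

If $F$ has a circuit of size at most $n$, then $G_F(u):=u\|F(u)\|0^{n-2\lambda}$ defines a generator in $\mathcal G_n$. When $z$ is a hint for $G_F$, the samples come from a member of $\mathcal K_n$. By Eq.~\eqref{e:overlap}, the test then accepts with probability at least $\gamma-m2^{-\lambda}\ge7\gamma/8$.

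The test can be run by a polynomial-size circuit on input $(G_F,z)$, since $F$ can be evaluated from $G_F$. Apply Lemma~\ref{l:dummy} to this circuit with $\eta=\gamma/8$. Let $T_n$ run the test with a random element of the hard-wired list $Z_n$.
\end{proof}

\begin{theorem}[Learning Advantage from One-Way Functions]\label{t:owf}
Assume that one-way functions exist. Then the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\pBQP\not\subseteq\pPpoly$.
\item For every family $(\A_n)$ of learners of polynomial size and every positive polynomial $p$, there are infinitely many $n$ for which some $D\in\mathcal K_n$ has $\ov(\A_n,D)<1/p(n)$.
\item Some class has a pseudodeterministic quantum learner and no efficient non-uniform PAC learner.
\end{enumerate}
If $Q$ is superpolynomial on a set $I$, then the conclusion of (ii) holds for all large $n\in I$.
\end{theorem}

\begin{proof}
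Let $Q$ be superpolynomial on $I$. Suppose that $\A_n$ has overlap at least $1/p(n)$ on all of $\mathcal K_n$, for all $n$ in an infinite set $I'\subseteq I$. One-way functions give pseudorandom functions $F_k:\bits^\lambda\to\bits^\lambda$ \cite{HILL,GGM}. Take $\lambda=\lceil n^\alpha\rceil$, with $\alpha>0$ so small that, for large $n$, we have $\lambda\le n/2$ and each $F_k$ has circuit size at most $n$. Lemma~\ref{l:dist}, applied to $I'$, distinguishes $F_k$ from a random function with size $\poly(\lambda)$ and advantage $1/\poly(\lambda)$, for infinitely many $\lambda$. This contradiction proves the last claim, and hence (i)$\Rightarrow$(ii).

Since $\mathcal K$ is quantum identifiable, (ii) implies (iii). Proposition~\ref{p:nec}(b) shows that (iii) implies (i).
\end{proof}

\subsection{A Characterization without Cryptographic Assumptions}\label{ss:uncond}

One-way functions correspond to average-case hardness of distribution learning \cite{HN}. Proposition~\ref{p:nec} asks only for worst-case hardness, which is not known to imply them. To close this gap, we would like to give dummy hints to a learner for $\mathcal K$ and obtain a learner for all of $\mathcal G_n$. The difficulty is that Lemma~\ref{l:dummy} preserves only efficiently testable events, and closeness in total variation need not be one. We get around this by using the learner a second time, at a larger length, to build the test.

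For this we need the construction of pseudorandom functions from distributionally one-way functions. It is the composition of the constructions of Impagliazzo and Luby \cite{IL}, Yao \cite{Yao}, H\aa stad, Impagliazzo, Levin and Luby \cite{HILL}, and Goldreich, Goldwasser and Micali \cite{GGM}. These constructions and their security reductions are uniform and black-box, so they apply to one circuit at a time. This is the auxiliary-input form familiar from zero knowledge and learning theory \cite{Ost,ABX}.

\begin{fact}[Distinguishing Implies Inverting \cite{IL,Yao,HILL,GGM}]\label{f:inv}
There is a polynomial-time algorithm that maps $1^s$ and a circuit $f$ of size at most $s$ to a circuit for a keyed function $F^f_k:\bits^s\to\bits^s$. There is also a probabilistic polynomial-time algorithm $\Inv$ such that the following holds for large $s$. If a randomized oracle circuit $T$ distinguishes $F^f_k$, with uniform $k$, from a random function with advantage at least $1/2$, then for uniform $w$ the pairs
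\[
\big(\Inv(1^s,f,T,f(w)),\,f(w)\big)\qquad\text{and}\qquad\big(w,\,f(w)\big)
\]
are within total variation distance $1/s$.
\end{fact}

An inverter can be used to test closeness, as observed by Ostrovsky \cite{Ost}. The quantity $J$ below is the triangular discrimination, whose connection with this test appears in Ref.~\cite{BDRV}.

\begin{lemma}[Testing Closeness by Resampling]\label{l:J}
Let $P_0$ and $P_1$ be distributions with $\tv(P_0,P_1)=\Delta$. Draw a uniform bit $b$, then $y\leftarrow P_b$, and then a fresh bit $b'$ from the conditional distribution of $b$ given $y$. Then $\Pr[b'\ne b]=(1-J)/2$, where $\Delta^2\le J\le\Delta$.
\end{lemma}

\begin{proof}
Summing over those $y$ with $P_0(y)+P_1(y)>0$, we have
\[
\Pr[b'\neq b]=\sum_y\frac{P_0(y)P_1(y)}{P_0(y)+P_1(y)}=\frac{1-J}{2},\qquad J:=\frac12\sum_y\frac{(P_0(y)-P_1(y))^2}{P_0(y)+P_1(y)}.
\]
The upper bound on $J$ follows from $|P_0(y)-P_1(y)|\le P_0(y)+P_1(y)$. The Cauchy--Schwarz inequality gives $(2\Delta)^2\le 2J\cdot2$, which is the lower bound.
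\end{proof}

\begin{theorem}[Unconditional Characterization]\label{t:uncond}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\min\{Q(n),L(n)\}$ is not polynomially bounded.
\item The quantum identifiable class $\mathcal K$ has no efficient non-uniform PAC learner.
\item Some class has a pseudodeterministic quantum learner and no efficient non-uniform PAC learner.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (ii)$\Rightarrow$(iii) is immediate, and (iii)$\Rightarrow$(i) is Proposition~\ref{p:nec}(b). Assume (i), and choose an infinite set $I$ on which both $Q$ and $L$ are superpolynomial. Suppose that $\A$ is an efficient non-uniform PAC learner for $\mathcal K$. We show that $L(n)\le\poly(n)$ for large $n\in I$, which is a contradiction.

For $G\in\mathcal G_n$ and $z\in\bits^{n^3}$, run $\A$ with $a=n^5$ on samples $z\|y$, where $y\leftarrow[G]$. Let $H$ be its hypothesis restricted to the last $n$ outputs, and let $\Delta:=\tv([H],[G])$. If $z$ is a hint for $G$, then
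\begin{equation}\label{e:good}
\E\,\Delta\le2n^{-5}.
\end{equation}
Define $f_{H,G}(0,w):=H(w)$ and $f_{H,G}(1,w):=G(w)$, where each generator ignores surplus input bits. Let $s=s(n)\ge n^5$ be a polynomial bounding the size of $f_{H,G}$ for all possible $H$ and $G$.

\emph{Step 1: one inverter for all small circuits.} Choose an increasing polynomial $N(n)\ge2s(n)$ that bounds the circuit size of $F^f_k$ for all $f$ of size at most $s$. Since $Q$ is nondecreasing, it is superpolynomial on $\{N(n):n\in I\}$. With $a=10$, the learner $\A$ has overlap at least $4/5$ on all of $\mathcal K_N$. Apply Lemma~\ref{l:dist} at length $N$, with $\lambda=s$. For large $n\in I$ we obtain a single circuit $T$ of size $\poly(n)$ that distinguishes $F^f_k$ from random with advantage at least $3/5-2^{-s}\ge1/2$, for every such $f$. Fact~\ref{f:inv} thus applies to every $f_{H,G}$ with this same $T$.

\emph{Step 2: an efficient test.} Let $\mathcal E_n(G,z)$ be the following procedure. Obtain $H$ as above, choose $(b,w)$ uniformly, and compute
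\[
(b',w')\leftarrow\Inv\big(1^s,f_{H,G},T,f_{H,G}(b,w)\big).
\]
Accept if $b'\neq b$. This is a randomized circuit of polynomial size. Fix $H$. Given $y=f_{H,G}(b,w)$, the output of $\Inv$ is independent of $b$. By Fact~\ref{f:inv}, replacing it with a uniform preimage of $y$ changes the acceptance probability by at most $1/s$. After this replacement we have the experiment of Lemma~\ref{l:J}, with $P_0=[H]$ and $P_1=[G]$. Averaging over $H$, we get, for all $G$ and $z$,
\begin{equation}\label{e:test}
\left|\Pr[\mathcal E_n(G,z)=1]-\frac{1-\E J}{2}\right|\le n^{-5}.
\end{equation}

\emph{Step 3: removing the hint.} If $z$ is a hint for $G$, then Eqs.~\eqref{e:good} and \eqref{e:test}, together with $J\le\Delta$, show that $\mathcal E_n$ accepts with probability at least $1/2-2n^{-5}$. Lemma~\ref{l:dummy} with $\eta=n^{-5}$ gives a list $Z_n$ such that, for every $G$, the test accepts with probability at least $1/2-3n^{-5}$ when $z\leftarrow Z_n$. For this random $z$, Eq.~\eqref{e:test} yields
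\[
\E\,\Delta^2\le\E J\le8n^{-5}.
\]
By Markov's inequality, $\Pr[\Delta>1/n]\le8n^{-3}\le1/n$.

Now consider the circuit that chooses $z\leftarrow Z_n$, prefixes it to every sample, runs $\A$ with $a=n^5$, and returns $H$. It has polynomial size and does not depend on $G$. We have just shown that it meets the requirement in the definition of $L(n)$.
\end{proof}

\subsection{A Separation from Search Problems}\label{ss:search}

Some quantum advantages are not known to imply an advantage for any decision problem. An example is the search problem of Yamakawa and Zhandry \cite{YZ}, and relative to an oracle the implication fails (see Ref.~\cite{CKT}). Proposition~\ref{p:nec} suggests that such advantages call for a learner whose output varies from run to run. We now construct a class with such a learner.

\begin{definition}[Quantum Advantage for $\mathsf{NP}$ Search]
A \emph{search advantage} consists of an $\mathsf{NP}$ relation and a set $X$ of instances with the following property. Some polynomial-time quantum algorithm finds a witness for each $x\in X$ with probability at least $1/2$, and no probabilistic polynomial-time classical algorithm does so.
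\end{definition}

The relation must not involve an oracle. To use the problem of Ref.~\cite{YZ}, one therefore has to assume that its advantage survives with a concrete hash function.

\begin{definition}[Lossy Encryption \cite{PVW,BHY}]
For a public key $k$, let $d(k):=\tv(\Enc_k(0),\Enc_k(1))$. A public-key encryption scheme is \emph{lossy} if there is a probabilistic polynomial-time algorithm $\LGen$ whose output $k$ is computationally indistinguishable from an ordinary public key, and satisfies $d(k)\le1/2$ except with negligible probability.
\end{definition}

Regev's scheme is lossy under LWE \cite{Regev,PVW}. Correctness implies that an ordinary key has $d(k)>1/2$ except with negligible probability.

Let $\rho$ be $n$ plus the number of coins used by $\Enc$. Let $\Enc^*_k(b)$ consist of independent encryptions of $\rho$ bits, chosen uniformly subject to having parity $b$. As in the XOR lemma of Sahai and Vadhan \cite{SV}, the distributions satisfy $\Enc^*_k(0)-\Enc^*_k(1)=2^{1-\rho}(\Enc_k(0)-\Enc_k(1))^{\otimes\rho}$ as signed measures. Hence
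\begin{equation}\label{e:xor}
\tv(\Enc^*_k(0),\Enc^*_k(1))=d(k)^\rho.
\end{equation}

\begin{theorem}[Learning Advantage from Any Search Advantage]\label{t:search}
Assume that lossy encryption and a search advantage exist. Then there is a distribution class $\mathcal S$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal S$ has an efficient quantum PAC learner that uses one sample.
\item For every classical learner $\A$ running in time $\poly(n)$ and every positive polynomial $p$, there are infinitely many $n$ for which some $D\in\mathcal S_n$ has $\ov(\A,D)<1/p(n)$.
\end{enumerate}
\end{theorem}

We cannot simply seal a witness, because the quantum learner may find a different one. Instead we seal a proof whose distribution hardly depends on the witness. It is the three-colouring protocol of Goldreich, Micali and Wigderson \cite{GMW}, with the challenges hidden in the keys. This follows the use of oblivious transfer by Kilian, Micali and Ostrovsky \cite{KMO}, and is related to dual-mode designated-verifier proofs \cite{LPWW}.

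\begin{proof}[Proof (Theorem~\ref{t:search})]
\emph{The class.} The standard reduction maps $x\in\bits^n$ to a graph $\Gamma_x$ with $v=v(n)=\poly(n)$ vertices and at least one edge. Witnesses for $x$ and proper three-colourings of $\Gamma_x$ can be converted into each other in polynomial time. We encode the colours as $00$, $01$ and $10$, and set $r:=nv^2$.

A \emph{header} $h$ consists of an instance $x\in X\cap\bits^n$ and a key $k_{j,u}$ for each $j\in[r]$ and each vertex $u$. Given also edges $e=(e_1,\dots,e_r)$ of $\Gamma_x$, define a distribution $M_{h,e}$ as follows. For each $j$ independently, give the endpoints of $e_j$ one of the six ordered pairs of distinct colours at random, and give every other vertex the colour $00$. Encrypt the colour of each vertex $u$ with $\Enc^*_{k_{j,u}}$. Output all of these ciphertexts.

Each choice among six options is made by reducing a uniform $\rho$-bit integer modulo $6$. Such a choice is within distance $3\cdot2^{-\rho}$ of uniform, and $M_{h,e}$ has an exact generator of polynomial size.

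Call $(h,e)$ \emph{admissible} if $d(k_{j,u})>1/2$ holds exactly when $u\in e_j$. Let $\mathcal S_n$ consist of the sealed distributions $D_{h,PK,M_{h,e}}$, for all admissible $(h,e)$ and all possible $PK$.

\emph{Quantum learnability.} The learner reads $h$ and $PK$ from one sample. Let $\beta:=r(2v+6)2^{-\rho}$.

Suppose first that $\beta\le1/a$. By repeating the quantum search algorithm $O(\log a)$ times and checking its outputs, the learner finds a proper colouring $\chi$ with probability at least $1-1/a$. Let $M'$ be the distribution which, for each $j$, chooses a random permutation $\pi_j$ of the colours and encrypts $\pi_j(\chi(u))$ with $\Enc^*_{k_{j,u}}$, for every vertex $u$. The learner outputs a generator for $D_{h,PK,M'}$. This does not require knowing $e$.

To compare $M'$ with $M_{h,e}$, first make all choices among six options exactly uniform in both, at a total cost of at most $6r2^{-\rho}$. Next, in $M'$, replace the plaintext at each $(j,u)$ with $u\notin e_j$ by $00$. By admissibility and Eq.~\eqref{e:xor}, this costs at most $2rv2^{-\rho}$. Since $\chi$ is proper, the endpoints of $e_j$ receive a uniform pair of distinct colours, independently for each $j$. The two distributions now coincide, so $\tv(M',M_{h,e})\le\beta$. Sealing does not increase this distance.

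Suppose instead that $\beta>1/a$, so that $2^\rho<ar(2v+6)$. By enumerating the coins of $\Enc$, the learner computes every $d(k_{j,u})$ in time $\poly(n,a)$. This reveals $e$, and the learner outputs an exact generator. We have proved (a).

\emph{Classical hardness.} Suppose that $\A$ has overlap at least $1/p(n)$ on all of $\mathcal S_n$, for all large $n$. Fix $x\in X\cap\bits^n$. The negligible terms below are uniform in $x$, since security holds against circuits.

Choose $e_1,\dots,e_r$ independently and uniformly. Draw $k_{j,u}$ with $\Gen$ if $u\in e_j$, and with $\LGen$ otherwise. Then $(h,e)$ is admissible except with negligible probability. Let $V$ be the test which decrypts, for each $j$, the ciphertexts at the two endpoints of $e_j$, and accepts if it always finds two distinct valid colours. On average over the keys, $V$ rejects a draw from $M_{h,e}$ with negligible probability. Applying Lemma~\ref{l:blind} for each choice of edges and keys, and averaging, gives
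\begin{equation}\label{e:pass}
\Pr[V(\Blind_\A(h))=1]\ge1/p(n)-\negl(n).
\end{equation}

This experiment runs in polynomial time and uses no secret information about the lossy keys. By a hybrid argument, Eq.~\eqref{e:pass} therefore still holds when all the keys $k_{j,u}$ are drawn with $\Gen$. In this modified experiment we can decrypt the entire output of $\Blind_\A(h)$. We obtain assignments $\chi_1,\dots,\chi_r$ of two-bit strings to the vertices, and they are independent of $e$.

Call $\chi_j$ \emph{bad} if some edge does not receive two distinct valid colours. Conditioned on any outcome in which every $\chi_j$ is bad, $V$ accepts with probability at most $(1-v^{-2})^r\le \exp(-n)$. Hence, with probability at least $1/p(n)-\negl(n)$, some $\chi_j$ is not bad. After isolated vertices are recoloured, it is a proper colouring of $\Gamma_x$.

This gives a classical algorithm. On input $x$, generate ordinary key pairs for all $(j,u)$, run $\Blind_\A(h)$, decrypt, and convert any proper colouring into a witness. After $O(p(n))$ repetitions it succeeds with probability at least $1/2$ on every sufficiently long $x\in X$. The finitely many remaining instances can be solved by exhaustive search. This contradicts the search advantage and proves (b).
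\end{proof}

\section{Discussion and Conclusion}\label{s:conc}

We have shown that the separation of SSHE does not depend on discrete logarithms, or on a quantum attack against any cryptographic primitive. Given generic cryptography, an identification separation is equivalent to a worst-case quantum advantage for promise decision problems. Against non-uniform learners, the cryptography can be replaced by the hardness of learning itself, and the resulting condition is necessary and sufficient. Several questions remain open.
\begin{enumerate}
\item What is the exact condition for arbitrary quantum learners? A quantum advantage for sampling is necessary, since otherwise the learner's output could be sampled classically. Given lossy encryption, Theorems~\ref{t:main} and \ref{t:search} show that an advantage for decision or for $\mathsf{NP}$ search is sufficient. We do not know whether a sampling advantage alone is.
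\item Does Theorem~\ref{t:main} hold with one-way functions in place of public-key encryption? The proof of Theorem~\ref{t:owf} uses non-uniformity in Lemmas~\ref{l:minimax} and \ref{l:dummy}, and so does not settle this.
\item Can a generic quantum advantage be transferred to a family of generative models that is used in practice? Our classes contain encryptions or encoded circuits, and the lower bounds hold for worst-case targets within them.
\end{enumerate}

\end{document}
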